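# Assemblies of Neurons Form in a Constant Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Assembly Calculus, a stream of random stimuli from one class is meant to recruit a stable set of neurons that represents the class. The Creation theorem of Dabagia, Papadimitriou and Vempala asserts that this happens within $O(\log k)$ rounds once plasticity exceeds an explicit threshold $\beta_0$, and it bounds the number of neurons recruited. We give an elementary proof with the same threshold and the same bound. It shows more: after a constant number of rounds, the firing set never changes again. The theorem as printed places no restriction on the remaining parameters, and we show that in this generality it is false. We therefore work under three explicit hypotheses, each of which the original argument also needs. When plasticity is a sufficiently large multiple of $\sqrt{\ln n/kp}$, a one-paragraph corollary of our lemmas needs only $kp\gg\ln n$.

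## 1. Introduction

No two views of an object excite exactly the same sensory neurons, yet the brain comes to represent the object by a stable pattern of activity. The Assembly Calculus (Papadimitriou et al., 2020) seeks to explain such phenomena using only random connectivity, inhibition and Hebbian plasticity. Dabagia, Papadimitriou and Vempala (2022), henceforth DPV, developed a theory of learning in this model. Its foundation is their Creation theorem (their Theorem 1), which says that samples from a stimulus class produce an assembly.

Their argument follows the fraction of newly recruited neurons over $O(\log k)$ rounds. It estimates a threshold in each round, approximates conditional inputs by Gaussians and weights by lognormals, and does not account for the dependence of the firing set on the graph. *Can convergence be proved without following these distributions?*

We show that it can. Only the first two rounds need a precise calculation. After that, one round of plasticity outweighs the largest fluctuation that a stimulus causes, so the gaps between winners and losers widen until the winners are locked in. This takes a constant number of rounds. Each neuron therefore has only a constant number of possible firing histories, and a union bound removes the dependence on the graph.

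## 2. A mathematical model of the brain

A sensory area and a brain area have $n$ neurons each. For each brain neuron $i$ and each neuron $j\ne i$ of either area, the synapse $j\to i$ is present independently with probability $p$. Let $E_{ji}$ be its indicator, with $E_{ii}=0$.

A *stimulus class* consists of a set $S$ of $k$ sensory neurons and constants $0\le q<r\le1$. A *stimulus* contains each neuron of $S$ with probability $r$ and each other sensory neuron with probability $qk/n$, independently.

**The learning mechanism.** Independent stimuli $X_1,X_2,\dots$ are presented to an area at rest, so $C_0=\emptyset$. In round $t$ the set $F_t=X_t\cup C_{t-1}$ fires, and brain neuron $i$ receives the input

$$I_t(i)=\sum_{j\in F_t}E_{ji}\,w_t^i(j),\qquad w_t^i(j)=(1+\beta)^{\#\{s<t\,:\ i\in C_s,\ j\in F_s\}}.$$

The *cap* $C_t$ consists of the $k$ neurons with the largest inputs, called the *winners*. Ties are broken by any orderings chosen independently of the graph and the stimuli, and we regard these orderings as fixed. As in DPV, weights are not renormalized while a class is being presented. The set of all winners is $\bar A=\bigcup_tC_t$.

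The parameters $k,p,\beta$ may depend on $n$. With high probability (WHP) means with probability tending to $1$ as $n\to\infty$.

### Related work

Convergence for a fixed stimulus was studied by Legenstein et al. (2018) at high plasticity and by Papadimitriou and Vempala (2019) at low plasticity. DPV's is the only argument we know for stimulus classes. Our calculation for the second round is a rigorous version of the threshold comparison in the last two papers.

Dabagia, Papadimitriou and Vempala (2023) obtain exact recall of sequences by making the weights large enough that every member of an assembly beats every outsider. Our Lemma 3 and Theorem 2 use this idea. Reid and Vempala (2022) analyze caps on geometric graphs without plasticity.

Fixing the trajectory of one vertex, as in our Lemma 1, comes from the dynamic cavity method; see Kanoria and Montanari (2011). Exponential potentials are standard in drift analysis (Hajek, 1982).

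## 3. Results

Put $R=(1+r^2)(\sqrt2-r^2)/r^2$. We use three hypotheses.

- **(H1)** $r+q\le1$.
- **(H2)** $p\le1/4$ and $kp/\ln^2n\to\infty$.
- **(H3)** $k\le n^a$ for a constant $a<1$ such that $\sqrt{1-r^2}<R\sqrt{1-a}$.

For every $r$, (H3) holds when $k\le n^{8/9}$. Indeed, with $u=r^2$, applying the AM–GM inequality to $1+u$ and to $\sqrt2-u=\sqrt2(1-u)+(\sqrt2-1)u$ gives $R^2\ge16(2-\sqrt2)(1-u)$, and $16(2-\sqrt2)>9$.

**Theorem 1 (Creation).** *Assume (H1)–(H3) and*

$$\beta\ge\beta_0=\frac1{r^2}\,\frac{(\sqrt2-r^2)\sqrt{2\ln(n/k)}+\sqrt6}{\sqrt{kp}+\sqrt{2\ln(n/k)}}.$$

*There is a constant $T=T(r,a)$ such that WHP $C_t=C_T$ for all $t\ge T$, and*

$$|\bar A|\le\frac{k}{1-\exp(-(\beta/\beta_0)^2)}\le k+O\!\left(\frac{\log n}{r^3p\beta^2}\right).$$

*In particular, there are no first-time winners after $O(\log k)$ rounds.*

At higher plasticity the first cap is already the assembly, and the hypotheses can be almost entirely dropped.

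**Theorem 2 (Creation in one round).** *If $kp/\ln n\to\infty$ and $\beta\ge16r^{-2}\sqrt{\ln n/(kp)}$, then WHP $C_t=C_1$ for all $t$.*

For $k\le n^{1-\Omega(1)}$, this threshold is within a constant factor of $\beta_0$. At $\beta_0$ itself, however, some hypotheses are unavoidable.

**Theorem 3 (Counterexamples).** *Let $\beta=\beta_0$ and $k=\lfloor\sqrt n\rfloor$. Suppose that either*

1. *$r+q>1$, $p\to0$ and $kp\gg\ln^2n$; or*
2. *$r+q=1$, $r<1$ and $\ln n\ll kp\ll\ln^2n$.*

*Then WHP $|\bar A|\ge(2-o(1))k>k/(1-e^{-1})$.*

**Remark (Scope).** The unrestricted statement is thus false: (H1) cannot be relaxed, and the scale $\ln^2n$ in (H2) is the right one. DPV's proof assumes $r+q\sim1$ and $p=o(1)$. It also replaces binomial thresholds by Gaussian ones, which is what fails in case 2.

We do not know whether (H3) is necessary, but it is weaker than what their proof needs. Their last condition on $\beta$ involves the fraction $\mu_t$ of first-time winners, and is asserted to be below $\beta_0$. At $\mu_t=1/k$, with $k=n^a$ and $r+q=1$, that assertion requires

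$$\sqrt a+(1-r^2)/\sqrt2\le R\sqrt{1-a}.$$

This implies (H3), since either $a\le8/9$ or the left side exceeds $\sqrt{1-r^2}$. For $r=0.9$ it requires $a<0.57$, whereas (H3) allows $a=0.89$.

**Proof overview.** The proofs are in the Appendix. Theorem 1 takes three steps.

- By Chebyshev's inequality, at most about a third of the cap is replaced in round 2.
- In each of the following rounds, only $o(k)$ neurons are replaced.
- A bijection matches the winner–loser pairs of one round to those of the next, and along it the gap in expected input drifts upward. Once all gaps are large, the cap is fixed forever.

## 4. Discussion

The proof separates two roles of plasticity. The size of the assembly is decided in round 2, which is where the exact form of $\beta_0$ matters. Stability depends only on comparing one round of reinforcement with the sampling noise, which is the content of (H3).

It remains open whether $\beta_0$ suffices for every $k=o(n)$; beyond (H3) we have only Theorem 2. Our results are asymptotic and do not cover constant $kp$. We have not re-examined DPV's theorems on recall and classification, although Lemma 1 may be useful for them too.

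## Appendix: Proofs

### Preliminaries

We quote two classical inequalities.

*Bernstein* (Boucheron et al., 2013, Chapter 2). Let $Y$ be a sum of independent centered variables of absolute value at most $B$, with $\operatorname{Var}Y\le V$. Then $\Pr(|Y|>\sqrt{2V\tau}+B\tau)\le2e^{-\tau}$. Also, $\mathbb Ee^{\gamma Y}\le e^{\gamma^2V}$ for $|\gamma|B\le1$.

*Slud* (1977). If $p\le1/4$ and $h\in[Np,N]$ is an integer, then $\Pr(\mathrm{Bin}(N,p)\ge h)\ge1-\Phi\big((h-Np)/\sqrt{Np(1-p)}\big)$, where $\Phi$ is the standard normal distribution function.

Write

$$u=r^2,\quad v=r+q,\quad m=kp,\quad\sigma^2=m(1-p),\quad L=2\ln(n/k),\quad\Delta=\sqrt{m\ln n}.$$

Throughout the preliminaries, $T$ is an arbitrary constant, $m\gg\ln n$, and $\beta m=\Theta(\Delta)$. Thus $\beta=o(1)$, and the weights in the first $T$ rounds are $1+O(\beta)\le2$. Under (H2) and (H3) we also have $\sigma=\Theta(\sqrt m)$ and $L=\Theta(\ln n)=o(\sigma)$. *Almost all* means all but $o(k)$.

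We identify sets with their indicator vectors and multiply vectors entrywise. Define

$$\langle x,y\rangle=\frac1k\sum_jx_jy_j,\qquad d_i(x)=\sum_jE_{ji}x_j,\qquad\xi_i(x)=\frac{d_i(x)-p\sum_jx_j}{\sigma\sqrt L},$$

and $\|x\|^2=\langle x,x\rangle$. A vector $x$, possibly depending on $i$, is *admissible* if it is determined by $i$, the stimuli and $C_1,\dots,C_T$, its entries are $O(1)$, and WHP its norm is $O(1)$, uniformly in $i$. The first lemma lets us treat such a vector as if it were independent of the graph.

**Lemma 1.** *For admissible $x$ and $y$, the following hold WHP. Parts (b) and (c) assume (H2) and (H3).*

*(a) Every $i$ has $|d_i(x)-p\sum_jx_j|\le2\Delta\|x\|+o(\Delta)$.*

*(b) Almost all $i$ have $|\xi_i(x)|\le\|x\|+o(L^{-1/2})$.*

*(c) If $\|x\|=\Omega(1)$, then almost all $i$ with $\xi_i(x)\ge\|x\|-o(1)$ have $\xi_i(y)=\langle x,y\rangle/\|x\|+o(1)$.*

**Proof.** Fix $i$, and condition on the stimuli and on all edges not entering $i$. The set of rounds $t\le T$ in which $i$ wins then determines $C_1,\dots,C_T$. Indeed, the earlier caps determine the inputs of all other neurons in round $t$, and $C_t\setminus\{i\}$ consists of the best $k-1$ or $k$ of them. So $x$ is one of at most $2^T$ fixed vectors. By Bernstein's inequality, except with probability $2^{T+1}e^{-\tau}$,

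$$\Big|d_i(x)-p\sum_jx_j\Big|\le\sigma\|x\|\sqrt{2\tau}+O(\tau+1),$$

where the $1$ accounts for the missing loop at $i$.

For (a), take $\tau=2\ln n$. For (b), take $\tau=L/2+\ln L$, so that the expected number of exceptions is $O(k/L)$. For (c), apply (b) to $x\pm\epsilon y$ to get

$$\pm\epsilon\,\xi_i(y)\le\|x\pm\epsilon y\|-\|x\|+o(1)=\pm\epsilon\frac{\langle x,y\rangle}{\|x\|}+O(\epsilon^2)+o(1).$$

Divide by $\epsilon$ and let $\epsilon\to0$ slowly. ∎

The second lemma bounds the first threshold from below.

**Lemma 2.** *Assume (H2) and (H3), and let $N=\Theta(k)$. Among $n$ independent $\mathrm{Bin}(N,p)$ variables, WHP at least $k$ reach $Np+\sigma\sqrt{LN/k}-o(\sigma)$.*

**Proof.** For $z=\sqrt L-L^{-1/4}$ we have $1-\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})\gg k/n$. By Slud's inequality, the number of variables reaching $\lfloor Np+z\sigma\sqrt{N/k}\rfloor$ is binomial with mean $\gg k$. ∎

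Next, split each input into its mean over the current stimulus and a fluctuation:

$$f_t=\mathbb EX_t+C_{t-1},\qquad M_t(i)=d_i(w_t^if_t),\qquad\eta_t(i)=I_t(i)-M_t(i).$$

Let $t\le T$. Given the graph and the earlier stimuli, $\eta_t(i)$ is a sum of independent centered terms bounded by $2$. Apply Lemma 1(a) to the vector of coordinate variances of a stimulus. It shows that WHP, for all $i$, the conditional variance satisfies

$$\operatorname{Var}\eta_t(i)\le(r(1-r)+q+o(1))\,m=(v-u+o(1))\,m\le2m.\tag{1}$$

A *pair of round $t$* is a pair $(i,j)$ of brain neurons with $i\in C_{t-1}$ and $j\notin C_{t-1}$. Its *gap* is $G_t(i,j)=M_t(i)-M_t(j)$. The last lemma says that large gaps are permanent.

**Lemma 3.** *Fix $2\le t\le T$. WHP, if every pair of round $t$ has gap at least $7\Delta$, then $C_s=C_{t-1}$ for all $s\ge t$.*

**Proof.** By Lemma 1(a), WHP $d_i(C_{t-1})\ge m/2$ for all $i$. For $h\ge0$ let $\eta^h(i)=d_i\big(w_t^i(X_{t+h}-\mathbb EX_{t+h})\big)$, which has the same conditional law as $\eta_t(i)$. Use (1) and Bernstein's inequality with $\tau=2\ln n+h$, and sum the failure probabilities over $i$ and $h$. WHP,

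$$|\eta^h(i)|\le3\Delta+3h\sqrt m\qquad\text{for all }i\text{ and }h.$$

Suppose the cap has remained $C_{t-1}$ before round $t+h$. An outsider $j$ has unchanged weights and receives $M_t(j)+\eta^h(j)$. A member $i$ has gained at least $h\beta$ on each synapse from the cap, and receives at least $M_t(i)+\eta^h(i)+h\beta m/2$. The difference is at least $\Delta+h(\beta m/2-6\sqrt m)>0$, so the cap persists. ∎

### Proof of Theorem 1

By Theorem 2, which is proved independently below, we may assume $\beta m\le16\Delta/u$. Since $\beta_0m=\Theta(\Delta)$, the preliminaries apply and $\lambda=\beta/\beta_0\ge1$ is bounded. The constant $T$ is chosen in Step 3. All assertions below hold WHP.

By Chebyshev's inequality, for distinct $s,t\le T$,

$$\frac{|X_t|}k=v+o(1/L),\qquad\frac{|X_t\cap S|}k=r+o(1/L),\qquad\frac{|X_s\cap X_t|}k=u+o(1/L).$$

**Step 1: most of the first cap survives.** Put $g=\sqrt6+(\lambda-1)(\sqrt2-1)\sqrt L$. We show that

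$$|C_2\setminus C_1|\le(2/g^2+o(1))k\le(1/3+o(1))k.\tag{2}$$

Let $D_i=d_i(X_1)$. By Lemma 1(a), $D_i=(v+o(1))m$ for all $i$. By Lemma 2,

$$D_i\ge p|X_1|+\sigma\sqrt{vL}-o(\sigma)\qquad\text{for }i\in C_1.\tag{3}$$

Condition on the stimuli and all the $D_i$. This fixes $C_1$, and the edges entering different neurons remain independent. For $i\in C_1$,

$$I_2(i)=(1+\beta)\,d_i(X_1\cap X_2)+d_i(F_2\setminus X_1).$$

The two counts are independent, the first hypergeometric and the second binomial. Each has variance at most its mean. With $\rho=|X_1\cap X_2|/|X_1|$, it follows that

$$\mathbb EI_2(i)=p|F_2|+\rho(D_i-p|X_1|)+\beta\rho D_i-p,\qquad\operatorname{Var}I_2(i)\le(2+o(1))m.\tag{4}$$

The definition of $\beta_0$ gives $\beta um=\lambda\big((\sqrt2-u)\sqrt L+\sqrt6\big)\sqrt m-O(L)$. Using (3), $v\le1$ and $\sigma\le\sqrt m$, we obtain

$$\mathbb EI_2(i)-p|F_2|\ge u\sigma\sqrt L+\beta um-o(\sigma)\ge\sigma\sqrt{2L}+g\sqrt m-o(\sigma).$$

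By Lemma 1(b), almost all neurons outside $C_1$ have input at most $\theta=p|F_2|+\sigma\sqrt{2L}+o(\sigma)$. By Chebyshev's inequality and independence, at most $(2/g^2+o(1))k$ members of $C_1$ have input at most $\theta$. Either every neuron leaving the cap has input at most $\theta$, or every neuron entering it has input above $\theta$. Both cases give (2).

**Step 2: later caps are close to the second.** We show that

$$|C_t\setminus C_2|=o(k)\qquad\text{for }2\le t\le T.\tag{5}$$

By passing to subsequences, we may assume that $\beta m/(\sigma\sqrt L)$ has a limit $b$. Then $bu\ge\sqrt2-u$. Expand the weights to first order in $\beta$, noting that $\beta^2m=O(L)$. Lemma 1(a), applied to $(w_t^i-1)F_t$, gives for all $i$

$$Z_t(i):=\frac{I_t(i)-p|F_t|}{\sigma\sqrt L}=\xi_i(F_t)+b\sum_{s<t:\ i\in C_s}\langle F_s,F_t\rangle+o(1).\tag{6}$$

By (3) and Lemma 1(c), almost all $i\in C_1$ satisfy, for $t\ge2$,

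$$\xi_i(F_t)+b\langle F_1,F_t\rangle=z+o(1),\qquad\text{where }z=u/\sqrt v+bu.\tag{7}$$

By (H1), $z\ge\sqrt2$, with equality only if $v=1$ and $bu=\sqrt2-u$. Since $k-o(k)$ neurons have $Z_2\ge z-o(1)$, so do almost all members of $C_2$.

Let $t\ge3$ and assume (5) for the earlier rounds. Then almost all neurons outside $C_2$ have not won since round 1. Almost all of these have $Z_t\le z+o(1)$, by (7) if they lie in $C_1$ and by Lemma 1(b) otherwise. It therefore suffices to show that almost all members of $C_2$ exceed $z$ by a positive constant.

By (2) and the induction hypothesis,

$$\langle F_2,F_t\rangle=u+|C_1\cap C_{t-1}|/k+o(1)\ge u+2/3-o(1).$$

For $C_2\cap C_1$, the claim now follows from (6) and (7).

Almost all $i\in C_2\setminus C_1$ satisfy $z-o(1)\le\xi_i(F_2)\le\sqrt2+o(1)$. If $z>\sqrt2$, this set therefore has size $o(k)$ and we are done. If $z=\sqrt2$, then (6) and Lemma 1(c) with $x=F_2$ give, for almost all of its members,

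$$Z_t(i)\ge\Big(\frac1{\sqrt2}+b\Big)\Big(u+\frac23\Big)-o(1)>\sqrt2+\frac13.$$

The last inequality uses $bu=\sqrt2-u$ and $1/\sqrt2+b>1$. This proves (5).

**Step 3: the gaps widen.** Let $3\le t<T$. We have $M_{t+1}(i)-M_t(i)=d_i(x)$, where

$$x=(w_{t+1}^i-w_t^i)f_{t+1}+w_t^i(C_t-C_{t-1}).$$

By (5) and $\beta=o(1)$, we have $\|x\|=o(1)$. The first term vanishes unless $i\in C_t$, in which case its entries sum to $\beta\sum_{j\in F_t}w_t^i(j)f_{t+1}(j)=(1+u+o(1))\beta k$. The entries of the second term sum to $o(\beta k)$, by (5) and because $|C_t|=|C_{t-1}|$. Lemma 1(a) gives, for all $i$,

$$M_{t+1}(i)=M_t(i)+\delta\,\mathbf 1[i\in C_t]+o(\Delta),\qquad\delta=(1+u)\beta m\ge\big(R\sqrt{2(1-a)}-o(1)\big)\Delta.$$

By (1), (H1) and Bernstein's inequality with $\tau=\ln n+\ln\ln n$,

$$\max_i|\eta_t(i)|\le\varepsilon=\big(\sqrt{2(1-u)}+o(1)\big)\Delta.$$

Thus $\delta-\varepsilon\ge(\sqrt2\,\kappa-o(1))\Delta$, where $\kappa=R\sqrt{1-a}-\sqrt{1-u}$ is positive by (H3).

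Match the neurons that leave the cap in round $t$ with those that enter it, and write $i'$ for the partner of $i$. Map each pair $(i,j)$ of round $t$ to a pair of round $t+1$ as follows.

- If neither neuron changes sides, keep $(i,j)$.
- If only $i$ does, use $(i',j)$. Since $I_t(i')\ge I_t(i)$, we have $M_t(i')\ge M_t(i)-|\eta_t(i)|-\varepsilon$.
- If only $j$ does, use $(i,j')$. Likewise, $M_t(j')\le M_t(j)+|\eta_t(j)|+\varepsilon$.
- If both do, use $(j,i)$. Since $I_t(j)\ge I_t(i)$, we have $G_t(i,j)\le|\eta_t(i)|+|\eta_t(j)|$. Reversing the sign of the gap lowers it by at most twice this sum.

This map is a bijection, and in every case

$$G_{t+1}(\text{image of }(i,j))\ge G_t(i,j)+\kappa\Delta-2|\eta_t(i)|-2|\eta_t(j)|.\tag{8}$$

Put $\gamma=(\kappa/64)\sqrt{\ln n/m}$, and let $\Psi_t=\sum e^{-\gamma G_t(i,j)}$, summed over the pairs of round $t$. By (8),

$$\Psi_{t+1}\le n^{-\kappa^2/64}\sum e^{-\gamma G_t(i,j)}\,e^{2\gamma|\eta_t(i)|+2\gamma|\eta_t(j)|}.$$

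Condition on the graph and the earlier stimuli. By (1), $\mathbb Ee^{4\gamma|\eta_t(i)|}\le2e^{32\gamma^2m}=2n^{\kappa^2/128}$. By Cauchy–Schwarz, the last sum has expectation at most $2n^{\kappa^2/128}\Psi_t$. Markov's inequality then gives, WHP,

$$\Psi_{t+1}\le n^{-\kappa^2/200}\,\Psi_t.$$

By Lemma 1(a), all gaps of round 3 are $O(\Delta)$ in absolute value. So $\Psi_3\le n^{O(1)}$, with an exponent depending only on $r$ and $a$. For a large enough constant $T=T(r,a)$ we obtain $\Psi_T\le n^{-7\kappa/64}=e^{-7\gamma\Delta}$. Every gap of round $T$ is then at least $7\Delta$, and Lemma 3 fixes the cap forever.

**Counting the winners.** By (2) and (5), $|\bar A|\le(1+2/g^2+o(1))k$. The required bound is $(1+1/(e^{\lambda^2}-1))k$. If $\lambda\le1.1$, it holds because $2/g^2\le1/3<1/(e^{1.21}-1)$. If $\lambda>1.1$, it holds because $g\to\infty$ while $\lambda$ is bounded.

Finally, for every $\lambda\ge1$,

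$$\frac k{e^{\lambda^2}-1}\le\frac{k\beta_0^2}{\beta^2}=O\!\left(\frac{\log n}{r^4p\beta^2}\right).$$

This is the stated estimate, since $r$ is fixed. The constant in the stated form is absolute for $r\ge1/2$, which includes every class with $r+q=1$. ∎

### Proof of Theorem 2

While the cap stays equal to $C_1$, increasing $\beta$ can only raise the inputs of its members, and it leaves all other inputs unchanged. So we may take $\beta m=16\Delta/u$. Since $\|w_2^if_2\|^2\le3+o(1)$, Lemma 1(a) places every $M_2(i)$ within $4\Delta$ of

$$p\sum_jf_2(j)+\mathbf 1[i\in C_1]\,\beta p\sum_{j\in X_1}f_2(j).$$

For $i\in C_1$, the second term is WHP at least $\beta pr|X_1\cap S|=(16-o(1))\Delta$. Every gap of round 2 thus exceeds $7\Delta$, and Lemma 3 applies. ∎

### Proof of Theorem 3

It suffices to show that $|C_1\cap C_2|=o(k)$ WHP. We have $I_2(i)\ge d_i(F_2)$, and $C_1$ does not depend on the recurrent edges. Hence, given the stimuli, the inputs of round 2 stochastically dominate $n$ independent $\mathrm{Bin}(|F_2|-1,p)$ variables.

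*Case 1.* By Lemma 2, every member of $C_2$ has $Z_2\ge\sqrt{1+v}-o(1)$. The derivation of (6) and (7) did not use (H1), and now $bu=\sqrt2-u$. So almost all members of $C_1$ have $Z_2=u/\sqrt v+\sqrt2-u+o(1)<\sqrt2$, and they leave the cap.

*Case 2.* Let $Y\sim\mathrm{Bin}(N,p)$ with $N=\Theta(k)$ and mean $\mu$. For $0<y=o(\mu)$,

$$\ln\Pr(Y\ge\mu+y)=-\frac{y^2}{2\mu}+\frac{y^3}{6\mu^2}+O\!\left(\frac{y^4}{\mu^3}+\ln\mu\right).$$

The upper bound is Chernoff's. The lower bound is Stirling's formula applied to the first term of the tail, using $\mu^2=o(N)$.

At $y=\sqrt{\mu L}+cL$, with $c$ constant, the right side equals $-L/2+(1/6-c+o(1))L^{3/2}/\sqrt\mu$. Here $L^{3/2}/\sqrt\mu\gg\sqrt L$, so the tail probability is $\gg k/n$ for $c<1/6$ and $\ll k/n$ for $c>1/6$. Among $n$ independent copies of $Y$, the $k$th largest, and almost all of the $k$ largest, are therefore WHP $\mu+\sqrt{\mu L}+(1/6+o(1))L$.

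Applied to round 2, this shows that every member of $C_2$ has input at least

$$p|F_2|+\sqrt{2mL}+(1/6-o(1))L.$$

Applied to round 1 and substituted in (4), with $\sqrt m=o(L)$, it shows that almost all members of $C_1$ have conditional mean input

$$p|F_2|+\sqrt{2mL}+(u/6+o(1))L$$

in round 2, and conditional variance $O(m)=o(L^2)$. Since $u<1$, Chebyshev's inequality shows that almost all of them leave the cap. ∎
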